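# A Target-Wise Converse to the Strong Lottery Ticket Hypothesis and the Cost of Untying Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) asserts that a random network can be pruned, with no training, to approximate a smaller target. Known constructions spend $O(\log(1/\epsilon))$ random weights per target weight. The matching lower bounds count masks against a whole family of targets, so they say nothing about a particular target and cannot exceed the dimension of the family. We prove a converse that holds for each target separately. For every matrix $W$, a random ReLU network of depth $L$ and arbitrary connectivity needs $(1-o(1))\frac{s_L(W)}{L}\log_2\frac1\epsilon$ weights to contain an $\epsilon$-approximation of $x\mapsto Wx$. Here $s_L(W)$ is the size of the smallest depth-$L$ linear circuit for $W$. At depth $2L$, $O(s_L(W)\log\frac1\epsilon)$ weights suffice. We use this to study when sparse connectivity can replace weight sharing. For a fixed symmetry and many channels it can, up to a universal constant. For global convolutions at any fixed depth it cannot. For a layer shared by $n$ tokens of dimension $n$, the optimal exponent of $n$ is exactly the matrix multiplication exponent $\omega$. Untied networks therefore match the exponent of tied ones if and only if $\omega=2$.

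## 1 Introduction

Large networks can be pruned heavily with little loss of accuracy, and good subnetworks are already present at initialization (Frankle & Carbin, 2019). Some are accurate before any training (Ramanujan et al., 2020). This last phenomenon, the *strong lottery ticket hypothesis* (SLTH), has been proved for dense networks (Malach et al., 2020; Pensia et al., 2020; Orseau et al., 2020), for CNNs (da Cunha et al., 2022; Burkholz, 2022) and for general equivariant networks (Ferbach et al., 2023). In the best of these results the random network, which we call the *host*, has logarithmically more parameters than the target.

This overhead is known to be optimal for families of targets. A host with $N$ weights has $2^N$ masks, so it cannot cover a $k$-dimensional ball at precision $\epsilon$ unless $N\gtrsim k\log(1/\epsilon)$. But layers used in practice are structured, and often have far fewer parameters than connections. Counting does not tell us the cost of one given layer, even the identity, when the host may be designed for it.

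Nor does counting tell us whether weight sharing is needed. The equivariant SLTH obtains its savings by tying the weights of the host, and a well-wired host with independent weights might do equally well. This leads to two questions. *Which property of a target determines the size of the smallest host that contains it? And can connectivity replace weight sharing?*

**Present Work.** For linear layers and hosts of bounded depth, we show that the answer to the first question is linear circuit complexity. Our main result (Thm. 1) is a non-asymptotic bound on the probability that a host contains a ticket for a fixed matrix. For small $\epsilon$, it implies that a matrix reachable by pruning $N$ random weights is close to one reachable by setting only $O(LN/\log(1/\epsilon))$ weights of the same host and deleting the rest. This holds for every connectivity pattern, even if all biases are trained. Together with the standard subset-sum construction, it determines the cost of every matrix up to a factor $O(L)$ and a doubling of the depth (Thm. 2).

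For the second question, we show that the dimension in the counting bound can be replaced by a tensor rank, at the loss of a factor $L$ (Thm. 3). We apply these results to convolutions (Cor. 1), token-wise layers and transformer feed-forward blocks (Cor. 2), and wide equivariant layers (Cor. 3).

## 2 Background and Related Work

**Notation and Convention.** We write $\sigma(z)=\max(z,0)$, $\odot$ for the entrywise product, $\|w\|_0$ for the number of nonzero entries, and $\binom N{\le t}=\sum_{i\le t}\binom Ni$. A matrix $W\in\mathbb R^{q\times p}$ is identified with the map $x\mapsto Wx$. The letter $C$ denotes a universal constant.

**Hosts and Tickets.** An *architecture* $\Gamma$ is a finite directed acyclic graph with $p$ inputs, $q$ outputs and any number of hidden nodes. Inputs have no incoming edges and outputs have no outgoing edges. The depth is the number of edges on a longest path, and skip connections are allowed. Each non-input node adds a bias to the weighted sum of its predecessors, and hidden nodes then apply $\sigma$. A *host* is an architecture whose $N$ edge weights $w$ are independent and uniform on $[-1,1]$.

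**Definition 2.1.** Let $f:[-1,1]^p\to\mathbb R^q$ be continuous. A mask $S\in\{0,1\}^N$ is an *$\epsilon$-ticket* for $f$ if, for some choice of biases, the network $h$ with weights $S\odot w$ satisfies $\|h(x)-f(x)\|_\infty\le\epsilon$ on $[-1,1]^p$. Let $N_L(f,\epsilon)$ be the least number of edges of a host of depth at most $L$ that contains an $\epsilon$-ticket with probability at least $1/2$ (or $\infty$ if there is none). The lower and upper *prices* of $f$ are
$$\mathsf P^-_L(f)=\liminf_{\epsilon\to0}\frac{N_L(f,\epsilon)}{\log_2(1/\epsilon)},\qquad \mathsf P^+_L(f)=\limsup_{\epsilon\to0}\frac{N_L(f,\epsilon)}{\log_2(1/\epsilon)}.$$

The architecture may depend on $f$ and $\epsilon$, and the mask and biases may also depend on $w$. Free biases only strengthen our lower bounds. Our upper bounds use no biases.

**Linear Circuits.** Without activations and biases, $\Gamma$ computes the matrix
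$$M_\Gamma(w)_{ji}=\sum_{\text{paths }\pi\text{ from input }i\text{ to output }j}\ \prod_{e\in\pi}w_e .$$
The *circuit complexity* $s_L(W)$ is the least number of edges of an architecture of depth at most $L$ with $M_\Gamma(w)=W$ for some real $w$. Its approximate version $s_L(W;\delta)$ is the minimum of $s_L(W')$ over $\|W'-W\|_F\le\delta$.

The *level* of a node is the length of a longest path ending there. *Layer* $\ell$ consists of the edges entering nodes of level $\ell$. A path meets each layer at most once, so $M_\Gamma$ is affine in the weights of each layer.

**Equivariance and Tensor Rank.** The linear maps that commute with a group action form a subspace $\mathcal B\subseteq\mathbb R^{q\times p}$, as do the maps obeying any other weight-sharing pattern. The *tensor rank* $R(\mathcal B)$ is the least number of rank-one matrices whose span contains $\mathcal B$. It equals the rank of the bilinear map $(W,x)\mapsto Wx$ on $\mathcal B\times\mathbb R^p$, and $R(\mathcal B)\ge\dim\mathcal B$. Ye & Lim (2018) compute it for many structured families.

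**Related Work on Strong Lottery Tickets.** Pensia et al. (2020) obtain logarithmic overparametrization from the random subset-sum theorem of Lueker (1998), and prove the counting lower bound for dense linear targets. Ferbach et al. (2023) extend both results to equivariant layers. When $\mathcal B$ is the space of equivariant maps from a permutation representation to itself, their hosts have $O(\dim\mathcal B\cdot\log(1/\epsilon))$ *tied* coefficients as $\epsilon\to0$, and counting shows that this is optimal. Natale et al. (2024) relate the size of the host to the sparsity of the ticket, again for families of targets. Ferré et al. (2026) prove a lower bound for one fixed target, but for neuron pruning of one hidden layer. We know of no earlier lower bound for weight pruning in terms of the complexity of an individual target.

Outside this literature, Ott et al. (2020) study empirically whether weight sharing is necessary. Bökman et al. (2025) reduce the number of operations per parameter of equivariant layers by block diagonalization.

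## 3 SLT for a Fixed Target

**Challenges in Going Beyond Counting.** With one target there is no packing to compare with the number of masks. We must instead show that each fixed subnetwork lands near $W$ with probability well below $2^{-N}$. This is a small-ball problem for a polynomial map whose graph is chosen by an adversary and grows as $\epsilon\to0$. The target may be a critical value of that map, so bounds based on a nondegenerate Jacobian do not apply. We show that the small-ball probability can be large only if some sparse choice of weights nearly computes $W$.

### 3.1 Theoretical Results

The main tool holds for every map that is affine in each of several blocks of variables. It does not depend on the coefficients of the map or on the dimension of its range.

> **Lemma 1.** Let $F$ map $\mathbb R^N$ to a Euclidean space and be affine in each block of a partition of the coordinates into at most $L$ blocks. Let $\eta>0$ and $\delta>(N+1)^{3L}\eta$, and put
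> $$s=\min\{\|v\|_0:\ \|v\|_\infty\le N+1,\ \|F(v)\|\le\delta\},$$
> with $\min\emptyset=\infty$. If $w$ is uniform on $[-1,1]^N$, then
> $$\Pr\big[\|F(w)\|\le\eta\big]\le e^L\left(\frac{(N+1)^{3L}\eta}{\delta}\right)^{s/L}.$$

*Proof sketch.* We replace the blocks, one at a time, by sparse random vectors. With the other blocks fixed, $F$ is affine, and a maximal-volume set of $r$ columns captures its linear part up to a threshold. The same volume bounds the old probability from above and the new one from below. Enlarging the tolerance by about $\Lambda$ therefore gains a factor $\Lambda^r$. A probability cannot exceed one, so the total support is small. The full proof is in §B.1. ∎

The exponent $s/L$ cannot be improved. For $F(w)=w_1\cdots w_L-\frac12$ and $\delta=\frac14$, we have $s=L$, and the probability is of order $\eta$.

Maximal-volume selection is a classical tool of numerical linear algebra (Gu & Eisenstat, 1996; Goreinov & Tyrtyshnikov, 2001). The lemma is also analogous to the principle that biased polynomials over finite fields are structured (Green & Tao, 2009).

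To handle ReLU hosts, we use the fact that each Jacobian of a pruned network is the linear circuit of a smaller mask. This gives our main theorem, proved in §B.2.

> **Theorem 1.** Let $\Gamma$ be a host with $N$ edges and depth at most $L$, let $W\in\mathbb R^{q\times p}$, and put $D=2+2\max(N,p,q)$. Let $\epsilon>0$ and $\delta>D^{5L}\epsilon$, and put
> $$s=\min\{\|v\|_0:\ \|v\|_\infty\le N+1,\ \|M_\Gamma(v)-W\|_F\le\delta\}\ \ge\ s_L(W;\delta).$$
> Then, for every $t$,
> $$\Pr\big[\Gamma\text{ contains an }\epsilon\text{-ticket for }W\text{ with at most }t\text{ edges}\big]\le e^L\binom N{\le t}\left(\frac{D^{5L}\epsilon}{\delta}\right)^{s/L}.$$

For example, take $\delta=\sqrt\epsilon$ and $\epsilon\le D^{-20L}$, a polynomially small tolerance at fixed depth. Any host that succeeds with probability $1/2$ then satisfies
$$N\ \ge\ \frac{s_L(W;\sqrt\epsilon)}{4L}\log_2\frac1\epsilon-3L. \tag{1}$$
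If the ticket must have at most $t$ edges, where $1\le t\le N$, then (1) holds with $t\log_2(eN/t)$ in place of $N$. The trade-off between host size and ticket sparsity thus holds for each target separately.

### 3.2 The Price of a Target

As $\epsilon\to0$, the approximate complexity in (1) becomes exact. We call $W$ a *local Jacobian* of $f$ if $f$ is affine with linear part $W$ on a nonempty open set.

> **Theorem 2.**
> (a) If $W$ is a local Jacobian of $f$, then $\mathsf P^-_L(f)\ge s_L(W)/L$.
> (b) Suppose $f$ is computed by a bias-free network with $s$ edges and depth at most $L$, each of whose hidden nodes is linear or a ReLU. Then $\mathsf P^+_{2L}(f)\le Cs$.
>
> In particular, for every matrix $W$ and every $L$,
> $$\mathsf P_L^-(W)\ge \frac{s_L(W)}{L}\qquad\text{and}\qquad \mathsf P^+_{2L}(W)\le C\,s_L(W).$$

*Proof sketch.* A host of size $O(\log(1/\epsilon))$ yields, through Theorem 1, a small circuit with logarithmically large weights and polynomially small error. A positive polynomial decays at most polynomially at infinity, so some circuit of that size is exact. Part (b) is the construction of Pensia et al. (2020), applied to each edge. See §B.3 and §A. ∎

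### 3.3 Lower Bound for Families of Layers

The weights of a circuit for $W$ may depend on $W$ in any way. For a generic member of a linear family, this freedom does not bring the size below the tensor rank.

> **Theorem 3.** Let $\mathcal B\subseteq\mathbb R^{q\times p}$ be a linear subspace. For Lebesgue-almost every $W\in\mathcal B$ and every $L$, we have $s_L(W)\ge R(\mathcal B)$, and hence
> $$\mathsf P^-_L(W)\ge R(\mathcal B)/L.$$

*Proof idea.* The derivative of a circuit with respect to one untied weight has rank at most one. If the circuit covers a set of positive measure in $\mathcal B$, then at some point the span of these derivatives contains $\mathcal B$. See §B.4. ∎

The inequality $s_L(W)\ge R(\mathcal B)$ is in the tradition of lower bounds with preconditioning (Winograd, 1970), and may be folklore. Its consequence for pruning rests on Theorem 1.

## 4 SLT for Specific Families of Layers

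Table 1 lists the prices of four families when the host has no weight sharing. Counting gives the lower bound $\dim\mathcal B$, which is also the order achieved by tied hosts. Proofs are in §C.

| Layer | $\dim\mathcal B$ | Lower price at depth $L$ | Upper price (host depth) |
|---|---|---|---|
| $k$-tap convolution, $n$ pixels | $k$ | $n/L$ | $Ckn$ (2) |
| Global convolution, $n$ pixels | $n$ | superlinear in $n$ | not treated |
| Token-wise, $n$ tokens in $\mathbb R^n$ | $n^2$ | $n^\omega/L$ | $O_\theta(n^{\omega+\theta})$ ($O(1/\theta)$) |
| Fixed basis of size $k$, $c\to\infty$ channels | $kc^2$ | $kc^2/L$ | $(C+o(1))kc^2$ (6) |

*Table 1: Prices without weight sharing. Lower bounds hold for almost every member of the family, and upper bounds for every member.*

### 4.1 A Case Study with Convolutions

An invertible $n\times n$ matrix needs an edge out of every input. By Theorem 2, an invertible cyclic convolution with $k$ taps therefore has $\mathsf P_L^-\ge n/L$ and $\mathsf P_2^+\le Ckn$. An untied host pays the factor $\log(1/\epsilon)$ once per pixel, even for the identity. For global filters it pays more than that.

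> **Corollary 1.** For each fixed $L$ there is a function $g_L(n)\to\infty$ such that almost every $n\times n$ circulant matrix $W$ has $\mathsf P^-_L(W)\ge n\,g_L(n)$. One can take $g_2(n)=\Omega(\log^2n/\log\log n)$.

These layers have $n$ inputs, $n$ outputs and $n$ parameters. Yet no connectivity of fixed depth comes within a constant factor of a tied host.

### 4.2 SLT for Token-Wise Layers

Let the columns of $X\in\mathbb R^{n\times n}$ be $n$ tokens. The permutation equivariant layer $f_A(X)=AX$ is a $1\times1$ convolution, and it is also the linear layer of a transformer. It has $n^2$ parameters and $n^3$ connections. Let $\omega$ be the exponent of matrix multiplication.

> **Corollary 2.** For all $n$ and $L$, almost every $A\in\mathbb R^{n\times n}$ satisfies $\mathsf P^-_L(f_A)\ge n^\omega/L$. For every $\theta\in(0,1)$ there are $L=O(1/\theta)$ and $C_\theta$ such that $\mathsf P^+_L(f_A)\le C_\theta n^{\omega+\theta}$ for all $n$ and $A$. Both statements also hold for the block $X\mapsto A_2\,\sigma(A_1X)$ with $A_1,A_2\in\mathbb R^{n\times n}$.

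Hence untied hosts of bounded depth achieve price $O(n^{2+\theta})$ for every $\theta>0$ if and only if $\omega=2$. It is known that $\omega<2.372$ (Alman et al., 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI, 2026). Any bounded-depth lottery construction with a smaller exponent would improve the bound on $\omega$.

### 4.3 SLT for Wide Equivariant Layers

Fix linearly independent matrices $B_1,\dots,B_k\in\mathbb R^{q_0\times p_0}$, such as a basis of the equivariant maps between two representations of any group. With $c$ input and output channels, the layers are
$$X\mapsto\sum_{i=1}^kA_iXB_i^\top,\qquad X\in\mathbb R^{c\times p_0},\quad A_i\in\mathbb R^{c\times c}.$$
They form a space $\mathcal B_c$ of dimension $kc^2$.

> **Corollary 3.** Almost every $W\in\mathcal B_c$ has $\mathsf P^-_6(W)\ge kc^2/6$. As $c\to\infty$, every $W\in\mathcal B_c$ has $\mathsf P_6^+(W)\le(C+o(1))\,kc^2$, uniformly in $W$.

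The constant $C$ does not depend on the group, although the $o(1)$ term does. In the wide limit, sparse connectivity recovers the parameter savings of equivariance. The resulting ticket is only approximately equivariant.

## 5 Discussion

At bounded depth, the cost of obtaining a linear layer by pruning is governed by its circuit complexity. The benefit of weight sharing in a host is then a question of algebraic complexity, and for token-wise layers it is the question of whether $\omega>2$.

Our results have three limitations. First, the two sides of Theorem 2 differ by a factor $O(L)$ and by a doubling of the depth. The factor $L$ is necessary in Lemma 1, but we do not know whether it is necessary for prices. Second, the results concern small tolerances. Theorem 1 is explicit, while the tolerance at which Theorem 2(a) takes effect depends on the target. Third, for nonlinear targets our lower bound uses one linear region at a time. This gives the right exponent for the blocks of Corollary 2, but it does not determine the price of a general deep network.

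## A Subset Sums and the Upper Bound

We use the following result of Lueker (1998), in the form given by Pensia et al. (2020).

**Lemma 2.** Let $X_1,\dots,X_m$ be independent copies of $b\,\sigma(a)$, where $a,b$ are independent and uniform on $[-1,1]$. Let $\eta\in(0,\frac12)$ and $m\ge C_0\log_2(2/\eta)$, where $C_0$ is a universal constant. With probability at least $1-\eta$, every $z\in[-1,1]$ is within $\eta$ of a subset sum of the $X_i$.

*Proof of Theorem 2(b).* Assume $s\ge1$, and let $K$ bound the absolute values of the target weights. Let $z_u$ be the pre-activation of a target node $u$, with $z_u=x_u$ for inputs. A non-output node emits $\sum_{\alpha=\pm1}c_{u,\alpha}\sigma(\alpha z_u)$. Here $c_{u,1}=1$, while $c_{u,-1}$ is $0$ for a ReLU node and $-1$ otherwise. If $\lambda_e$ denotes the target weight on edge $e$, then for $\beta=\pm1$,
$$\beta z_v=\sum_{e=(u,v)}\ \sum_{\alpha=\pm1}\phi_{e,\alpha,\beta}\,\sigma(\alpha z_u),\qquad \phi_{e,\alpha,\beta}=\beta\,\lambda_e\,c_{u,\alpha}\in[-K,K]. \tag{2}$$

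*The host.* Keep the inputs and outputs. Replace each hidden node $v$ by two ReLU nodes $v^{\beta}$, meant to compute $\sigma(\beta z_v)$. For each triple $(e,\alpha,\beta)$ with $e=(u,v)$, add a bundle of two-edge paths from $u^\alpha$ to $v^\beta$, each through a new ReLU node. If $u$ is an input, the bundle starts at $u$. If $v$ is an output, it ends at $v$, and only $\beta=1$ is used. There are at most $4s$ bundles, and the depth is at most $2L$.

Consider a path with weights $(a,b)$. If it starts at a hidden node, it multiplies that node's nonnegative activation by $X=b\sigma(a)$. If it starts at an input, put $X=b\sigma(\alpha a)$ and always prune the path when $\alpha a\le0$. When kept, it contributes $X\sigma(\alpha x_u)$. So pruning a bundle realizes any subset sum of independent variables distributed as in Lemma 2.

*Size of the bundles.* Give each bundle $m_0+\lceil C_0\log_2(2/\eta)\rceil$ paths. Choose $m_0=m_0(K,s)$ so that, with probability at least $1-\frac1{16s}$, the positive values among the first $m_0$ variables sum to at least $K$ and the negative ones to at most $-K$. Since $|X|\le1$, these variables then approximate every point of $[-K,K]$ within $1$. By Lemma 2, the remaining paths reduce the error to $\eta$. For $\eta\le\frac1{16s}$, all bundles succeed with probability at least $1/2$.

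*The error.* On this event, the pruned host evaluates the recursion (2) with every coefficient changed by at most $\eta$. The output of this fixed recursion is locally Lipschitz in $(\phi,x)$. On the compact set $\|\phi\|_\infty\le K+1$, $\|x\|_\infty\le1$, it therefore changes by at most $K'\eta$, where $K'$ depends only on $K$ and the target architecture. Take $\eta=\epsilon/K'$. The host then has at most $8C_0s\log_2(1/\epsilon)+O(1)$ edges as $\epsilon\to0$. ∎

The same host and the same event serve all target weights in $[-K,K]$.

## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 1

For $n\ge1$, let $\mu_n$ be the law of a vector in $\mathbb R^n$ with independent coordinates, each equal to $0$ with probability $n/(n+1)$ and otherwise uniform on $[-n-1,n+1]$. We first treat a single block.

**Lemma 3.** Let $u\mapsto Au+b$ be an affine map from $\mathbb R^n$ to a Euclidean space, and let $\eta>0$ and $\Lambda\ge1$. If $u$ is uniform on $[-1,1]^n$ and $\xi\sim\mu_n$, then
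$$\Pr[\|Au+b\|\le\eta]\ \le\ e\,\mathbb E\Big[\Lambda^{-\|\xi\|_0}\,\mathbf 1\{\|A\xi+b\|\le\Lambda(n+1)^3\eta\}\Big].$$

*Proof.* Put $\tau=\Lambda n(n+1)\eta$, and let $a_1,\dots,a_n$ be the columns of $A$. For a set $J$ of columns, let $V(J)=\det(A_J^\top A_J)^{1/2}$, with $V(\emptyset)=1$. Choose $J$ maximizing $V(J)/\tau^{|J|}$, and put $r=|J|$. Comparison with $\emptyset$ shows that $V(J)>0$. For $j\notin J$, write $a_j=A_Jc_j+d_j$ with $d_j$ orthogonal to the range of $A_J$. Maximality has three consequences.

1. *Adding a column.* Since $V(J\cup\{j\})=V(J)\|d_j\|$, we have $\|d_j\|\le\tau$.
2. *Exchanging a column.* Orthogonal projection does not increase volume, so replacing $i\in J$ by $j$ gives volume at least $|(c_j)_i|\,V(J)$. Hence $\|c_j\|_\infty\le1$.
3. *Removing a column.* Each $a_i$ with $i\in J$ is at distance $V(J)/V(J\setminus\{i\})\ge\tau$ from the span of the other columns of $A_J$. Hence $\|A_Jy\|\ge\tau\|y\|_\infty$ for all $y\in\mathbb R^J$.

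Let $\kappa_r$ be the volume of the Euclidean unit ball in $\mathbb R^r$, with $\kappa_0=1$. Fix the coordinates of $u$ outside $J$. The set of $u_J$ with $\|Au+b\|\le\eta$ then has volume at most $\kappa_r\eta^r/V(J)$, so
$$\Pr[\|Au+b\|\le\eta]\le\frac{\kappa_r(\eta/2)^r}{V(J)}. \tag{3}$$

We may assume that some $u^\circ\in[-1,1]^n$ has $\|Au^\circ+b\|\le\eta$, since otherwise there is nothing to prove. Put $z=u^\circ_J+\sum_{j\notin J}u^\circ_jc_j$. By items 1 and 2,
$$\|z\|_\infty\le n,\qquad\|A_Jz+b\|\le\eta+n\tau.$$
The ellipsoid $\mathcal E=z+\{y:\|A_Jy\|\le\tau\}$ has volume $\kappa_r\tau^r/V(J)$. By item 3, it lies in $[-n-1,n+1]^J$. Every $z'\in\mathcal E$ satisfies
$$\|A_Jz'+b\|\le\eta+(n+1)\tau\le\Lambda(n+1)^3\eta.$$

The support of $\xi$ equals $J$ with probability $n^{-r}(1+1/n)^{-n}\ge n^{-r}/e$. Given this, $\xi_J$ is uniform on $[-n-1,n+1]^J$. The expectation in the statement is therefore at least
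$$\Lambda^{-r}\cdot\frac{n^{-r}}e\cdot\frac{\kappa_r\tau^r}{(2n+2)^r\,V(J)}=\frac1e\cdot\frac{\kappa_r(\eta/2)^r}{V(J)}.$$
Comparing with (3) proves the claim. The argument includes $r=0$, with $\mathbb R^\emptyset$ a point of volume one. ∎

*Proof of Lemma 1.* Define $\Lambda>1$ by $\Lambda^L(N+1)^{3L}\eta=\delta$, and put $\eta_\ell=(\Lambda(N+1)^3)^\ell\eta$. Let $w_1,\dots,w_{L'}$ be the nonempty blocks of $w$, with $L'\le L$ and sizes $n_\ell\le N$. Draw $\xi_\ell\sim\mu_{n_\ell}$, independently of each other and of $w$. Set
$$\Phi_\ell=\mathbb E\Big[\Lambda^{-\sum_{i\le\ell}\|\xi_i\|_0}\ \mathbf 1\{\|F(\xi_1,\dots,\xi_\ell,w_{\ell+1},\dots,w_{L'})\|\le\eta_\ell\}\Big].$$
Conditionally on $\xi_1,\dots,\xi_{\ell-1}$ and $w_{\ell+1},\dots,w_{L'}$, the map is affine in block $\ell$. Lemma 3 therefore gives $\Phi_{\ell-1}\le e\,\Phi_\ell$.

Now $\Phi_0=\Pr[\|F(w)\|\le\eta]$. On the event in $\Phi_{L'}$, the vector $\xi$ has $\|\xi\|_\infty\le N+1$ and $\|F(\xi)\|\le\delta$, so $\|\xi\|_0\ge s$. Thus $\Phi_0\le e^L\Lambda^{-s}$, which is the claim. ∎

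### B.2 Proof of Theorem 1

**Lemma 4.** In the setting of Theorem 1, if $S$ is an $\epsilon$-ticket for $W$, then some mask $S'\le S$ satisfies $\|M_\Gamma(S'\odot w)-W\|_F\le D^{L+1}\epsilon$.

*Proof.* Let $h$ be the pruned network, with its biases. Every segment can be divided into at most $Q=(N+1)^{L-1}$ intervals on which $h$ is affine. Indeed, nodes of level $0$ are affine. On an interval where all nodes of level below $\ell$ are affine, each of the at most $N$ pre-activations of level $\ell$ changes sign at most once. The outputs are affine functions of nodes of level at most $L-1$.

Call $x$ *$i$-good* if it is interior to a segment of the cube that is parallel to axis $i$, has length at least $1/(pQ)$, and on which $h$ is affine. On each chord parallel to axis $i$, the other points have total length at most $1/p$, out of $2$. By Fubini's theorem and a union bound, at least half of the cube is $i$-good for all $i$.

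Outside a finite union of hyperplanes, every point has a neighborhood on which each hidden pre-activation is either always positive or always nonpositive. Choose such a point $x$ that is $i$-good for all $i$. The Jacobian of $h$ at $x$ is $M_\Gamma(S'\odot w)$, where $S'$ is obtained from $S$ by deleting the edges that leave hidden nodes with nonpositive pre-activation.

Compare $h$ with $W$ at the two ends of the segment in direction $i$. This shows that every entry in column $i$ of $M_\Gamma(S'\odot w)-W$ is at most $2pQ\epsilon$ in absolute value. The Frobenius norm is thus at most $2p\sqrt{pq}\,Q\epsilon\le D^{L+1}\epsilon$. ∎

*Proof of Theorem 1.* For each mask $S'$ with at most $t$ edges, let $F_{S'}(w)=M_\Gamma(S'\odot w)-W$. This map is affine in each layer. If $\|v\|_\infty\le N+1$ and $\|F_{S'}(v)\|_F\le\delta$, then $\|v\|_0\ge\|S'\odot v\|_0\ge s$.

Apply Lemma 1 with $\eta=D^{L+1}\epsilon$. Since $(N+1)^{3L}\eta\le D^{5L}\epsilon<\delta$, we get
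$$\Pr\big[\|F_{S'}(w)\|_F\le\eta\big]\le e^L(D^{5L}\epsilon/\delta)^{s/L}.$$
Lemma 4 and a union bound over $S'$ give the stated bound. Finally, $s\ge s_L(W;\delta)$, because the support of any $v$ is itself an architecture of depth at most $L$. ∎

### B.3 Proof of Theorem 2(a)

*Reduction to a linear target.* Suppose $f$ is affine with linear part $W$ on $x_0+a[-1,1]^p$, where $a>0$. Let $h$ be the network of an $\epsilon$-ticket for $f$. By positive homogeneity of $\sigma$, the map $u\mapsto(h(x_0+au)-f(x_0))/a$ is computed by the same masked weights with different biases. It is within $\epsilon/a$ of $Wu$ on the cube. Hence $N_L(f,\epsilon)\ge N_L(W,\epsilon/a)$, and it suffices to treat $f=W$. Put $s_0=s_L(W)$, and assume $s_0\ge1$.

*Smaller circuits stay away from $W$.* We use the following inequality of Hörmander (1958). If a real polynomial $G$ has no real zero, then $|G(v)|\ge c(1+\|v\|_\infty)^{-\nu}$ for all $v$, for some $c,\nu>0$.

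Up to isolated hidden nodes, there are finitely many architectures $\Gamma'$ of depth at most $L$ with fewer than $s_0$ edges. For each of them, the polynomial $\|M_{\Gamma'}(v)-W\|_F^2$ has no real zero. So there are $c,\nu>0$, depending only on $W$ and $L$, such that
$$\|M_{\Gamma'}(v)-W\|_F\ge c\,(1+\|v\|_\infty)^{-\nu}\quad\text{for all such }\Gamma'\text{ and all }v. \tag{4}$$

*Conclusion.* Suppose that $\mathsf P^-_L(W)<K<s_0/L$, and choose $\theta\in(0,1)$ with $K<(1-\theta)s_0/L$. Along some sequence $\epsilon\to0$, there are hosts with $N\le K\log_2(1/\epsilon)$ edges that succeed with probability at least $1/2$. For these hosts, $D=O(\log(1/\epsilon))$.

Take $\delta=\epsilon^\theta$. For small $\epsilon$, we have $D^{5L}\epsilon<\delta<c(N+2)^{-\nu}$. By (4), the number $s$ in Theorem 1 is then at least $s_0$. Taking $t=N$ gives
$$\frac12\le e^L\,2^N\big(D^{5L}\epsilon^{1-\theta}\big)^{s_0/L}\le e^L\,D^{5s_0}\,\epsilon^{(1-\theta)s_0/L-K}.$$
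The right side tends to zero, which is a contradiction. ∎

### B.4 Proof of Theorem 3

Assume $\mathcal B\ne\{0\}$, and fix an architecture $\Gamma$ with $N<R(\mathcal B)$ edges. For an edge $e=(u,v)$, the $(j,i)$ entry of $\partial M_\Gamma/\partial w_e$ is the path sum from input $i$ to $u$ times the path sum from $v$ to output $j$. This derivative therefore has rank at most one. By the definition of $R(\mathcal B)$, the image of the differential of $M_\Gamma$ never contains $\mathcal B$.

The set $Z=\{w:M_\Gamma(w)\in\mathcal B\}$ is real algebraic, so it is a finite union of smooth submanifolds (Bochnak et al., 1998, §2.9). On each of them, $M_\Gamma$ is a smooth map into $\mathcal B$ whose differential is nowhere surjective. By Sard's theorem, $M_\Gamma(Z)$ has measure zero in $\mathcal B$.

Up to isolated hidden nodes, there are finitely many such $\Gamma$. So almost every $W\in\mathcal B$ has $s_L(W)\ge R(\mathcal B)$ for all $L$. Theorem 2(a) gives the bound on the price. ∎

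## C Proofs for the Specific Families

### C.1 Proof of Corollary 1

Let $m=\lfloor n/2\rfloor$. The top-left $m\times m$ block of a circulant matrix can be any Toeplitz matrix. The Cauchy matrix with entries $1/(i-j+\frac12)$ is Toeplitz, and all its minors are nonzero. Each minor of the block is therefore a nonzero polynomial in the filter, and for almost every circulant $W$ none of them vanishes.

We now follow Valiant (1977). Take a circuit for such a $W$, together with any $k$ inputs and $k$ outputs of the block. If they were not joined by $k$ vertex-disjoint paths, Menger's theorem would give fewer than $k$ nodes meeting every path between them. Grouping paths by the first such node they visit would write the $k\times k$ submatrix as a sum of fewer than $k$ matrices of rank at most one. This is impossible, so the circuit contains an $m$-superconcentrator.

For each fixed $L$, the least size of an $m$-superconcentrator of depth at most $L$, divided by $m$, tends to infinity (Dolev et al., 1983). For $L=2$, this size is $\Theta(m\log^2m/\log\log m)$ (Radhakrishnan & Ta-Shma, 2000). Theorem 2(a) finishes the proof. ∎

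### C.2 Proof of Corollary 2

Let $R_n$ be the real tensor rank of $n\times n$ matrix multiplication. We use two standard facts (Bürgisser et al., 1997, Ch. 15): $R_n\ge n^\omega$ for all $n$, and $R_n=O_\theta(n^{\omega+\theta})$ for all $\theta>0$.

*Lower bounds.* The space $\{f_A\}$ has tensor rank $R_n$, so Theorem 3 gives $s_L(f_A)\ge n^\omega$ and $\mathsf P_L^-(f_A)\ge n^\omega/L$ for almost every $A$.

For the block, almost every $A_1$ is invertible. The set of $X$ for which $A_1X$ is entrywise positive is then a nonempty open cone, on which the block equals $f_{A_2A_1}$. The map $A_2\mapsto A_2A_1$ is a linear bijection, so $s_L(f_{A_2A_1})\ge n^\omega$ for almost every $A_2$. Fubini's theorem and Theorem 2(a) give the claim.

*Upper bounds.* Let $k=\lceil4/\theta\rceil$, $m=\lceil n^{1/k}\rceil$ and $r=R_m\ge m^2$. A rank decomposition gives $U,V\in\mathbb R^{r\times m^2}$ and $Z\in\mathbb R^{m^2\times r}$ such that
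$$\operatorname{vec}(AX)=Z\operatorname{diag}(U\operatorname{vec}A)\,V\operatorname{vec}X$$
for all $m\times m$ matrices $A,X$. After reindexing, the same identity holds for $m^k\times m^k$ matrices, with $U^{\otimes k},V^{\otimes k},Z^{\otimes k}$ in place of $U,V,Z$. Padding with zeros covers size $n$.

The matrix $V^{\otimes k}$ is the product of the $k$ matrices $I_{r^{i-1}}\otimes V\otimes I_{m^{2(k-i)}}$, each with at most $m^2r^k$ nonzero entries. The matrix $Z^{\otimes k}$ has a factorization of the same size, by transposition. Since $m\le2n^{1/k}$,
$$s_{2k+1}(f_A)\le(2k+1)\,m^2r^k=O_\theta\big(n^{2/k+\omega+\theta/2}\big)=O_\theta(n^{\omega+\theta}).$$
For the block, compose two such circuits and apply ReLUs at their interface. Theorem 2(b) applies in both cases. ∎

### C.3 Proof of Corollary 3

The lower bound follows from Theorem 3 and $R(\mathcal B_c)\ge kc^2$.

For the upper bound we use a theorem of Brockett & Dobkin (1976): for fixed $d$, multiplying an $m\times d$ matrix by a $d\times m$ matrix has tensor rank $m^2+o(m^2)$. The rank of matrix multiplication is invariant under permutations of the three dimensions. So for each $\theta>0$ there are $m$ and $r\le(1+\theta)m^2$, linear forms $\alpha_t,\beta_t$, and matrices $Z_t\in\mathbb R^{m\times p_0}$ such that
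$$AX=\sum_{t=1}^r\alpha_t(A)\,\beta_t(X)\,Z_t\qquad\text{for all }A\in\mathbb R^{m\times m},\ X\in\mathbb R^{m\times p_0}.$$

Split the channels into $b=\lceil c/m\rceil$ blocks of size $m$, padding with zeros. Write $X_J$ and $A_{i,IJ}$ for the blocks of $X$ and $A_i$. The circuit has three layers.

1. The first computes $\beta_t(X_J)$ for all $t,J$, with at most $rbmp_0$ edges.
2. The second computes $y_{i,I,t}=\sum_J\alpha_t(A_{i,IJ})\,\beta_t(X_J)$, with $krb^2$ edges.
3. The third computes output block $I$ as $\sum_{i,t}y_{i,I,t}\,Z_tB_i^\top$, with at most $krbmq_0$ edges.

Thus $s_3(W)\le(1+\theta)kc^2+O(c)$, where the implied constant depends only on $\theta,k,p_0,q_0$. Since $\theta$ is arbitrary, $s_3(W)\le(1+o(1))kc^2$, uniformly in $W$. Theorem 2(b) finishes the proof. ∎
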